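# Graph Kernels and Stable Generalized Sylvester Equations in Almost Matrix Multiplication Time, with Subpolynomial Dependence on Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric random walk kernel between two edge-labeled graphs on $n$ vertices is obtained from a generalized Sylvester equation $X-\sum_{i=1}^d A_iXA_i'^*=C$. We give a fast solver for this equation when it is stable, meaning that $X\mapsto\sum_iA_iXA_i^*$ and $X\mapsto\sum_iA'_iXA_i'^*$ both have spectral radius below one. For kernels this is the condition that the walk series of each graph with itself converges. Let $\kappa$ be a given bound on the norms of the resolvents of these two maps at one, and let dense matrix operations cost $O(n^\omega)$. For every fixed $\delta>0$, our randomized algorithm reaches accuracy $\varepsilon$ in $d\,n^{\omega+\delta}\,2^{O(\sqrt{\log\kappa})}\log(1/\varepsilon)$ exact arithmetic operations. The coefficients need not be symmetric, sparse, commuting or non-negative. The result extends to weighted automata and to stable stochastic Lyapunov equations. Our main tool is a learning theorem: from $n^\delta\varepsilon^{-O(1)}$ evaluations of a completely positive contraction on $n\times n$ matrices and of its adjoint, one can build a rapidly applicable approximation with error $\varepsilon$ in operator norm.

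**Keywords:** random walks, Sylvester equations, Lyapunov equations, completely positive maps, Kronecker products, preconditioning, boosting

## 1. Introduction

Molecules, proteins and interaction networks are commonly modeled as graphs whose edges carry labels, such as bond types or distances. Random walk kernels (Gärtner et al., 2003; Kashima et al., 2003) compare two such graphs by summing the similarities of all pairs of walks of equal length. Vishwanathan et al. (2010) unified these kernels and showed that, with geometric weights, the sum is determined by a linear equation in an $n\times n$ matrix.

For unlabeled graphs this equation has two terms and is solved in $O(n^3)$ time (Bartels and Stewart, 1972). With $d$ labels it has $d+1$ terms, and Vishwanathan et al. (2010, Table 1) list the cost of solving it as unknown. Their iterative methods take $O(dn^3)$ time per step. The number of steps, however, grows polynomially with the reciprocal of the distance between the decay factor and the radius of convergence. These methods are thus slow precisely when long walks matter.

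The same equation is a long-standing obstacle in numerical linear algebra (Simoncini, 2016). It defines the Gramians of bilinear and stochastic control systems (Benner and Damm, 2011). Existing solvers exploit a dominant two-term part (Damm, 2008) or commutators of low rank (Jarlebring et al., 2018), or they fit a preconditioner with few Kronecker terms (Voet, 2023). We know of no earlier worst-case bound below $n^4$ for all stable equations whose dependence on the conditioning is subpolynomial.

The closest result of this type requires the direct product graph to have non-negative weights. Ahmadinejad et al. (2019) then compute the kernel in time almost linear in the number of its edges, which can be of order $n^4$. The product can be made sparser by letting the two walks take turns, as Chistikov and Rino (2026) do for automata. Entrywise non-negativity remains essential to that approach, and it fails for general edge kernels, weighted automata and control systems.

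We use a different kind of positivity, which all of these share. If the edge kernel is positive semi-definite (p.s.d.), then the direct product of a graph with itself acts on matrices as a *completely positive* map. We prove that this suffices. For instance, every stable equation whose conditioning is polynomial in $n$ can be solved to accuracy $\varepsilon$ in $O(dn^{\omega+\delta}\log(1/\varepsilon))$ operations, for any fixed $\delta>0$.

The solver learns its own preconditioner. The resolvents of a completely positive map are again completely positive. We show that such a map can be learned from very few evaluations, and that a learned resolvent makes the next, worse conditioned, resolvent cheap to evaluate.

Several ingredients are borrowed. Completely positive maps can be compressed by random sampling when a Kraus representation is available (Aubrun, 2009; Lancien and Winter, 2024), although no short one is at hand for a resolvent. Jambulapati et al. (2023) recover structured preconditioners, including graph Laplacians, from matrix-vector products. Our outer loops follow Laplacian solvers (Peng and Spielman, 2014; Cohen et al., 2016; Ahmadinejad et al., 2019) and Newton iteration with truncation (Hackbusch et al., 2008). The new ingredient is the learning theorem, and in particular the use of complete positivity in Lemma 11.

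### 1.1 Paper Outline

Section 2 fixes notation. Section 3 states the main theorem and derives its consequences for graph kernels, automata and Lyapunov equations. Section 4 shows how to learn doubly substochastic maps, and Section 5 extends this to all completely positive contractions. Section 6 builds the solver. We close in Section 7 with limitations and open problems.

## 2. Preliminaries

### 2.1 Linear Algebra Concepts

We write $\mathbb M_n$ for the complex $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}X^*Y$, Frobenius norm $|X|$ and spectral norm $\|X\|$. The p.s.d. order is $\preceq$. All projections are orthogonal. Logarithms are to base two, and $\ln$ is the natural logarithm.

A *map* is a linear operator on the Hilbert space $\mathbb M_n$. Maps have an operator norm $\|E\|$, a trace $\operatorname{Tr}$, an inner product $\langle M,E\rangle=\operatorname{Tr}M^*E$ and a Frobenius norm $\|E\|_F$. A matrix or map of norm at most one is a *contraction*. We denote the map $X\mapsto UXW^*$ by $[U,W]$. In vectorized form it is a single Kronecker product.

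A map is *completely positive* (CP) if it equals $\sum_w[A_w,A_w]$ for some matrices $A_w$, called its Kraus matrices. Adjoints, compositions, non-negative combinations and limits of CP maps are CP. A CP map $R$ is *stable* if its spectral radius is below one. It is *doubly substochastic* if $R(I)\preceq I$ and $R^*(I)\preceq I$.

**Lemma 1**

(a) *The norm of $\sum_w[A_w,A'_w]$ is at most*
$$
\Big\|\sum_wA_wA_w^*\Big\|^{1/2}\Big\|\sum_wA_w'^*A'_w\Big\|^{1/2}.
$$
*The same bound holds with the two families exchanged. In particular, $\|R\|^2\le\|R(I)\|\,\|R^*(I)\|$ for every CP map $R$.*

(b) *If $R$ is CP and $R(P)\preceq cP$ for some $P\succ0$, then $R$ has spectral radius at most $c$.*

**Proof** For (a), write $\sum_wA_wXA_w'^*$ as the block row $(A_w)$ times the block column $(XA_w'^*)$. Bound the first factor in spectral norm and the second in Frobenius norm. Applying this to the conjugate transpose exchanges the families.

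For (b), $-P\preceq X\preceq P$ implies $-c^kP\preceq R^k(X)\preceq c^kP$, and such $X$ span $\mathbb M_n$. ∎

### 2.2 Probability Concepts

A *Gaussian* vector or matrix is a linear image of independent standard complex Gaussians. For a random matrix $X$ put
$$
v(X):=\max\big(\|\mathbb E\,XX^*\|,\ \|\mathbb E\,X^*X\|\big).
$$
A parameter $\ell\ge10\ln(2n)$ will be fixed in Theorem 13. We write $a\lesssim b$ if $a\le C\ell^Cb$ for an absolute constant $C$.

**Lemma 2** *Let $(X,Y)$ be jointly Gaussian with $\mathbb E|X|^2,\mathbb E|Y|^2\le1$ and $v(X),v(Y)\le1/r$. Define the map $T$ by $TU:=r\,\mathbb E\,Y^*UX$, and let $e^{-\ell}\le\eta\le1$. With a suitable number $S\lesssim\eta^{-2}$ of independent samples, each of the following holds with probability at least $1-e^{-\ell}$.*

(a) *All samples satisfy $\|X\|^2,\|Y\|^2\lesssim1/r$ and $|X|,|Y|\lesssim1$.*

(b) *The sample means of $rXX^*$, $rX^*X$, $rYY^*$ and $rY^*Y$ are within $\eta$ of their expectations in spectral norm. So is the sample mean of $\langle Y,D(X)\rangle$ for a fixed contraction $D$.*

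(c) *The sample version $\hat T$ of $T$ satisfies $\|\hat T-T\|\le\eta$. For a fixed contraction $U$ it satisfies $|\hat TU-TU|\le\eta\sqrt r$.*

*For any Gaussian vector $Z$, the mean of $|Z|^2$ over $O(\ell)$ samples is within ten percent of $\mathbb E|Z|^2$ with the same probability.*

**Proof** We use two standard inequalities (Tropp, 2015, Theorems 4.1.1 and 6.1.1). A Gaussian matrix obeys $\mathbb P(\|X\|\ge t)\le2n\,e^{-t^2/2v(X)}$. The mean of $S$ independent copies of a random matrix with norm at most $b$ and both dimensions at most $N$ deviates from its expectation by more than $\eta b$ with probability at most $2Ne^{-cS\eta^2}$.

The first inequality, applied also to vectorized matrices, gives (a). On that event the summands in (b) and the maps $U\mapsto rY^*UX$ have norm $\lesssim1$. Likewise $|rY^*UX|\le r\|Y\|\,|X|\lesssim\sqrt r$. Truncating to the event in (a), with a sufficiently large constant, changes the expectations by less than $\eta/2$. The second inequality then gives (b) and (c).

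The last claim is the scalar Bernstein inequality, since $|Z|^2$ is a non-negative combination of independent exponential variables. ∎

### 2.3 Model of Computation

We count exact arithmetic operations. Comparisons, elementary functions and Gaussian draws have unit cost. We fix $\omega\in(2,3]$ and charge $O(n^\omega)$ for a product, inverse, orthonormalization or Hermitian eigendecomposition of order $n$.

The choice $\omega=3$ is the accounting of Vishwanathan et al. (2010). Any $\omega$ above the exponent of matrix multiplication is also admissible. Our eigendecompositions tolerate a backward error that is inverse polynomial in $n$ and $\kappa$, and fast algorithms achieve this (Demmel et al., 2007; Banks et al., 2023). We do not analyze floating-point rounding.

## 3. Random Walk Kernels as Stable Equations

### 3.1 Kernel Definition

Let the edge labels be compared by a p.s.d. kernel with real feature map $\phi$, where absent edges have feature zero. For a graph $G$ let $A_i$ be the matrix holding the $i$th feature of each edge, and define $A'_i$ likewise for $G'$. The direct product graph has weight matrix $W(G,G')=\sum_iA_i\otimes A'_i$.

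Given starting vectors $p,p'$, stopping vectors $q,q'$ and a decay factor $\lambda>0$, the geometric random walk kernel is
$$
k(G,G'):=\sum_{j\ge0}\lambda^j(q\otimes q')^\top W(G,G')^j(p\otimes p').
$$
When the matrix series converges, $k(G,G')=q^\top Xq'$, where
$$
X-\lambda\sum_iA_iXA_i'^\top=pp'^\top. \tag{1}
$$

A kernel matrix contains the diagonal entries $k(G,G)$. The usual convergence condition for such an entry is that $\lambda W(G,G)$ has spectral radius below one. This says exactly that the CP map $\lambda\sum_i[A_i,A_i]$ is stable.

### 3.2 Main Theorem

**Theorem 3** *For every $\delta>0$ there are a constant $C_\delta$ and a randomized algorithm with the following property. The input is a stable CP map $\Phi$ on $\mathbb M_n$, given by routines that evaluate $\Phi$ and $\Phi^*$ in $\tau$ operations, and a number $\kappa\ge\max(2,\|(I-\Phi)^{-1}\|)$. With probability at least $2/3$ the output is a routine for a linear map $Z$ with*
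$$
\|I-(I-\Phi)Z\|\le\tfrac12 .
$$
*Building $Z$ and evaluating it each take at most*
$$
\mathcal T:=(\tau+n^\omega)\,n^\delta\,2^{C_\delta\sqrt{\log\kappa}}
$$
*operations. Given $Z$, any equation $X-\Phi(X)=C$ can be solved with Frobenius error at most $\varepsilon|C|$, for $0<\varepsilon\le1/2$, in $O(\mathcal T\log(1/\varepsilon))$ operations.*

The proof occupies Sections 4–6. With $d$ given Kraus matrices we have $\tau=O(dn^\omega)$.

The algorithm accesses $\Phi$ only through evaluations. For general linear systems of sufficiently large dimension, the number of matrix-vector products must grow polynomially with the condition number (Dereziński et al., 2026). Complete positivity removes this barrier.

### 3.3 Special Cases

In the following corollaries $\delta>0$ is fixed, implied constants depend on it, $\kappa\ge2$, and the success probability is at least $2/3$.

**Corollary 4** *Let $\sum_{i=1}^d[A_i,A_i]$ and $\sum_{i=1}^d[A'_i,A'_i]$ be stable maps on matrices of order at most $n$, whose resolvents at one have norm at most a given $\kappa$. Then $X-\sum_iA_iXA_i'^*=C$ can be solved with error $\varepsilon|C|$ in*
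$$
d\,n^{\omega+\delta}\,2^{O(\sqrt{\log\kappa})}\log(1/\varepsilon)
$$
*operations. If $\lambda W(G,G)$ and $\lambda W(G',G')$ satisfy these hypotheses, then $k(G,G')$ is obtained at the same cost with error at most $\varepsilon|p||p'||q||q'|$.*

**Proof** Let $\Phi$ have Kraus matrices $A_i\oplus A'_i$. The sum $P=\sum_k\Phi^k(I)$ converges on each diagonal block and has norm at most $\sqrt n\,\kappa$. The same holds for $\Phi^*$. Since $\Phi(P)=P-I$, Lemma 1 shows that $\Phi$ is stable and that $\|(I-\Phi)^{-1}\|\le\sqrt n\,\kappa$.

Our equation is the upper right block of an equation for $\Phi$. Apply Theorem 3 with $\delta/2$, and use (1) for the kernel. ∎

The feature map need not be finite-dimensional or explicit. The finitely many edge features span a finite-dimensional space, so $\Phi$ is always CP. With unit-cost access to the edge kernel it can be evaluated in $O(n^4)$ time, and in $O(n^2)$ time for graphs with $O(n)$ edges (Vishwanathan et al., 2010). Theorem 3 applies with these values of $\tau$.

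If $A_i$ and $A'_i$ are the transition matrices of two real weighted automata and $\lambda=1$, then (1) gives the inner product of the functions they compute. This is a basic rational kernel (Cortes et al., 2004), and Corollary 4 covers it whenever both automata are stable.

| Method | Operations | Signed weights |
|---|---|---|
| Direct inversion | $dn^4+n^{2\omega}$ | yes |
| Fixed-point iteration | $dn^\omega\kappa$ | yes |
| Conjugate gradient | $dn^\omega\min(\sqrt\kappa,n^2)$ | yes |
| M-matrix solver on the product graph | $dn^4+n^{4+o(1)}$ | no |
| Corollary 4 | $dn^{\omega+\delta}2^{O(\sqrt{\log\kappa})}$ | yes |

Table 1: Worst-case cost of one kernel evaluation for dense undirected graphs with $d$ edge features, in the stable range. Factors polylogarithmic in $n\kappa/\varepsilon$ are omitted. Corollary 4 also holds for directed graphs.

Vishwanathan et al. (2010) point out that the admissible range of $\lambda$ is usually unknown. For undirected graphs it can be located at a similar cost.

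**Corollary 5** *For an undirected graph with $d$ edge features, the spectral radius of $W(G,G)$ can be computed with relative error $\varepsilon$ in $dn^{\omega+\delta}2^{O(\sqrt{\log(1/\varepsilon)})}$ operations.*

**Proof** The map $\Phi=\sum_i[A_i,A_i]$ is self-adjoint. Its spectral radius $\rho$ therefore lies between $\|\Phi(I)\|/\sqrt n$ and $\|\Phi(I)\|$.

To test a value $\lambda$, run Theorem 3 on $\lambda\Phi$ with $\kappa=4/\varepsilon$ for the prescribed number of operations, and solve $P-\lambda\Phi(P)=I$ approximately. Accept if the Hermitian part of the result satisfies $P\succ0$ and $\lambda\Phi(P)\prec P$.

By Lemma 1, acceptance proves $\lambda\rho<1$. If $\lambda\rho\le1-\varepsilon/4$, the test accepts with probability at least $2/3$. Bisection with repeated tests completes the proof. ∎

**Corollary 6** *Let $\mathcal L(X)=AX+XA^*+\sum_{i=1}^dN_iXN_i^*$ have all its eigenvalues in the open left half-plane. Scale it so that $\|A\|\le1/2$, and let $\kappa\ge\|\mathcal L^{-1}\|$ be given. Then $\mathcal L(X)=C$ can be solved with the error and cost of Corollary 4.*

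**Proof** Put $V=(I-A)^{-1}$ and
$$
\Phi:=[V,V]\Big([I+A,I+A]+2\sum_i[N_i,N_i]\Big).
$$
This map is CP, and $I-\Phi=-2[V,V]\mathcal L$. Hence $\|(I-\Phi)^{-1}\|\le2\kappa$.

By the Lie product formula $e^{t\mathcal L}$ is CP, so $P=\int_0^\infty e^{t\mathcal L}(I)\,dt\succ0$. Since $\mathcal L(P)=-I$ we have $\Phi(P)\prec P$. Thus $\Phi$ is stable and Theorem 3 applies. ∎

## 4. Learning Doubly Substochastic Maps

In this section $R=\sum_w[A_w,A_w]$ is doubly substochastic, so $\|R\|\le1$. Its Kraus matrices are unknown. We are given an *oracle*, that is, routines for a linear map $R'$ close to $R$ and for its adjoint. A *step* is an oracle call or one of the matrix operations of Section 2.3.

An example shows the difficulty. If $R$ has the single Kraus matrix $U\oplus1$, then one of its blocks sends a column $x$ to $Ux$. Queries to this block reveal $U$ only one vector at a time. However, $U$ also appears in the much larger block $X\mapsto UXU^*$, where few queries suffice. We will therefore remove errors in decreasing order of their dimension, and reuse what was learned on large subspaces to treat small ones.

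Throughout the section, $n$, the number of sampling steps, all weights, and the reciprocals of all tolerances are at most $e^{\ell/10}$. The lemmas are stated on the event that no application of Lemma 2 fails.

### 4.1 Sketches and Witnesses

**Definition 7** *An* atom *is a map $[U,W]$ with $U$ and $W$ contractions. An $(\varepsilon,F)$-sketch of weight $B\ge1$ is an explicit combination $\tilde R=\sum_jc_jD_j$ of atoms, with $\sum_j|c_j|\le B$, such that*
$$
R-\tilde R=E_1+E_2\quad\text{for some } E_1,E_2 \text{ with }\ \|E_1\|\le\varepsilon,\ \ \|E_2\|_F\le F .
$$

The zero map is a $(0,n)$-sketch, since $\mathbb M_n$ has dimension $n^2$.

**Definition 8** *A* witness *is a jointly Gaussian pair $(X,Y)$ with $\mathbb E|X|^2,\mathbb E|Y|^2\le1$. We associate with it the map $M=\mathbb E\,Y\langle X,\cdot\rangle$, so that $\langle M,D\rangle=\mathbb E\langle Y,D(X)\rangle$.*

As $U$ and $W$ range over the matrix units, the maps $[U,W]$ form an orthonormal basis. For every map $M$ we thus have
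$$
\|M\|_F^2=\sum_{U,W}|\langle M,[U,W]\rangle|^2 . \tag{2}
$$

### 4.2 Flattening

We first remove the rows and columns on which a Gaussian matrix is concentrated.

**Lemma 9** *Let $X$ be a Gaussian matrix with $\mathbb E|X|^2\le1$ that we can sample. For $r=1,2,4,\dots$ we can compute projections $I=e_1\succeq e_2\succeq e_4\succeq\cdots$ and $I=f_1\succeq f_2\succeq f_4\succeq\cdots$ such that*
$$
v(e_rXf_r)\le1/r,\qquad \operatorname{rank}(e_r-e_{2r})\le8r,\qquad \operatorname{rank}(f_r-f_{2r})\le8r .
$$
*Each value of $r$ takes $\lesssim1$ samples and steps. The coranks of $e_r$ and $f_r$ are at most $8(r-1)$.*

**Proof** Clearly $v(X)\le1$. Given $Z=e_rXf_r$, use Lemma 2 to estimate $\alpha=\mathbb E\,ZZ^*$ within $1/(8r)$. Obtain $e_{2r}$ by removing the eigenvectors of the estimate whose eigenvalues exceed $1/(4r)$.

On the removed space the quadratic form of $\alpha$ is at least $1/(8r)$. Since $\operatorname{tr}\alpha\le1$, this space has dimension at most $8r$. On the remaining space the form is at most $1/(2r)$. Treat $\mathbb E\,Z^*Z$ in the same way. Projecting on one side cannot increase the second moment on the other. ∎

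The next lemma finds a contraction on which a given map is large, or else a few rows and columns that account for all its large singular values. It is an algorithmic relative of a theorem of Flanders (1962) on spaces of low-rank matrices. Optimizing over contractions is the noncommutative Grothendieck problem (Naor et al., 2014), whose semidefinite relaxation is too large for our purposes.

**Lemma 10** *Let $T$ be a map with $\|T\|\le1$, and let $0<\theta<1$ and $0<h\le n$. With $\lesssim1$ steps and evaluations of $T$ and $T^*$, we can find one of the following:*

(a) *a contraction $U$ with $|U|^2\lesssim1+h$ and $|TU|^2\gtrsim\theta^2h$;*

(b) *projections $e,f$ of corank at most $h$ with $\|T[e,f]\|\le\theta$.*

**Proof** Let $p$ be the least positive even integer with $p\ge\log n$. Put $t=1+\lceil\log_{3/2}(3n^2\theta^{-2p})\rceil$, so $t\lesssim1$. Let $r$ be the largest power of two with $8(r-1)t\le h$. Then $h/(16t)\le r\le1+h$.

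Start with $e=f=I$. In each round let $H=[e,f]T^*T[e,f]$. For a standard Gaussian matrix $g$ we have $\mathbb E|H^{p/2}g|^2=\operatorname{Tr}H^p$, which we estimate within ten percent. If the estimate is at most $\theta^{2p}/2$, then $\|H\|\le\theta^2$ and we return (b).

Otherwise $\operatorname{Tr}H^p\ge\theta^{2p}/3$. Put $Z=H^{p/2}g/\nu$, with $\nu$ chosen so that $1/2\le\mathbb E|Z|^2\le1$. Apply Lemma 9 to $Z$ within the ranges of $e$ and $f$, and let $c=[e_r,f_r]$. By sampling we can certify at least one of the two inequalities below.

*Case 1: $\mathbb E|cZ|^2\le\frac23\mathbb E|Z|^2$.* Replace $e,f$ by $e_r,f_r$ and start a new round. Jensen's inequality in an eigenbasis of $cHc$ gives
$$
\operatorname{Tr}(cHc)^p\le\operatorname{Tr}(cH^p)\le\tfrac23\operatorname{Tr}H^p .
$$
Initially $\operatorname{Tr}H^p\le n^2$. So this case occurs at most $t$ times, and the coranks never exceed $h$.

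*Case 2: $\mathbb E|cZ|^2\ge\frac13\mathbb E|Z|^2$.* By the Cauchy–Schwarz inequality,
$$
\tfrac16\le\mathbb E\langle cZ,Z\rangle\le\big(\mathbb E\langle cZ,HcZ\rangle\big)^{1/2}\Big(\frac{\operatorname{Tr}H^{p-1}}{\operatorname{Tr}H^p}\Big)^{1/2}.
$$
Hölder's inequality bounds the ratio of traces by $(n^2/\operatorname{Tr}H^p)^{1/p}\le8/\theta^2$. Hence $\mathbb E|TcZ|^2\ge\theta^2/288$.

Among $O(\ell)$ samples of $cZ$, one attains half this value. By Lemma 2 all of them satisfy $\|cZ\|^2\lesssim1/r$ and $|cZ|\lesssim1$. Multiply that sample by $\sqrt r$ and divide it by the known polylogarithmic bound on the resulting norm. This gives (a). ∎

### 4.3 Finding One Atom

**Lemma 11** *Let $0<\varepsilon,\theta<1$ and $\gamma=\varepsilon^2/(C_0\ell^2)$, where $C_0$ is a sufficiently large absolute constant. Suppose we can sample a witness $M$ and hold an $(\varepsilon_0,F_0)$-sketch $\tilde R_0$ of weight $B_0$. Then we can compute an atom $D$, possibly zero, with $\operatorname{Re}\langle M,D\rangle\ge0$. If moreover*
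$$
|\langle M,R\rangle|\ge\varepsilon\qquad\text{and}\qquad\varepsilon_0+\theta\,\|M\|_F\,F_0\le\gamma/8, \tag{3}
$$
*then*
$$
\operatorname{Re}\langle M,D\rangle\gtrsim\mu:=\gamma\min(\theta^2,1/B_0).
$$
*The number of samples and steps is polynomial in $\ell/\mu$, times one plus the number of atoms of $\tilde R_0$.*

**Proof** We produce a list of atoms and show that, under (3), one of them has $|\langle M,D\rangle|\gtrsim\mu$. By Lemma 2 we can then estimate all these correlations, select the largest, and adjust its phase. If none is certified to be large, we return zero.

*Splitting the witness.* Apply Lemma 9 to $X$ and to $Y$, obtaining $e_r,f_r$ and $e'_r,f'_r$. At the first $r\ge n$ set the projections with index $2r$ to zero, which respects the rank bounds.

The map of the pair $(e_rXf_r,\ e'_rYf'_r)$ is additive in each of the four projections. Pass from $r$ to $2r$ one projection at a time. This writes $M$ as a sum of $O(\ell)$ witnesses of the form $(aXb,\ a'Yb')$. Each has an associated $r$ such that both members have $v\le1/r$ and one of $a,b,a',b'$ has rank at most $8r$.

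Such a piece $M'$ satisfies
$$
\|M'\|_F\le\|M\|_F,\qquad\langle M',[U,W]\rangle=\langle M,[a'Ua,\ b'Wb]\rangle .
$$
It thus suffices to find a good atom for one piece. We process all pieces, and analyze one with $|\langle M',R\rangle|\ge\varepsilon/O(\ell)$.

Taking the conjugate transposes of both members of a pair replaces $\langle M',[U,W]\rangle$ by $\overline{\langle M',[W,U]\rangle}$. This preserves $|\langle M',R\rangle|$ and $\|M'\|_F$. So we may assume that the projection of small rank is $b$ or $b'$.

Rename this piece $(X,Y)$ and put $TU=r\,\mathbb E\,Y^*UX$. By Lemma 1 and (2),
$$
\langle M',[U,W]\rangle=\langle W,TU\rangle/r,\qquad\|T\|\le1,\qquad\|T\|_F\le r\|M\|_F .
$$
Since $TU=b'(TU)b$, we have $r\langle M',R\rangle=\sum_w\langle b'A_wb,\ TA_w\rangle$. Double substochasticity gives $\sum_w|b'A_wb|^2\le8r$. The Cauchy–Schwarz inequality therefore yields
$$
\sum_w|TA_w|^2\ge\gamma r . \tag{4}
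$$

*A left factor suffices.* Suppose we have a contraction $U$ with $|TU|^2\gtrsim\mu r$. Form $\hat T$ from fresh samples and put $W=\hat TU/2$.

The sample means of $rY^*Y$ and $rX^*X$ have norm at most two. Writing $\hat TU$ as a block row times a block column then shows $\|W\|\le1$. By Lemma 2(c) we can ensure $|\hat TU-TU|\le|TU|/2$. Hence
$$
\operatorname{Re}\langle M',[U,W]\rangle\ge|TU|^2/(4r)\gtrsim\mu .
$$
It remains to list candidates for $U$.

Form a sample version $\hat T$ with $\|\hat T-T\|\le\eta$, where $\eta$ is $\theta\sqrt\gamma$ divided by a sufficiently large polylogarithmic factor. Apply Lemma 10 to $\hat T/2$ with threshold $\theta/4$ and $h=\gamma r/8$.

*Outcome (a).* The contraction $U$ has $|U|^2\lesssim r$ and $|\hat TU|^2\gtrsim\theta^2\gamma r$. Since $|TU|\ge|\hat TU|-\eta|U|$, also $|TU|^2\gtrsim\theta^2\gamma r$, as required.

*Outcome (b).* With $c=[e,f]$ we have $\|Tc\|\le\theta$. By double substochasticity again,
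$$
\sum_w|A_w-eA_wf|^2\le\operatorname{tr}\big((I-e)R(I)\big)+\operatorname{tr}\big((I-f)R^*(I)\big)\le\gamma r/4 .
$$
Together with (4) and $\|T\|\le1$, this gives $\sum_w|TcA_w|^2\ge\gamma r/4$.

We now form a square of the witness, which is used only in the analysis. Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent copies of $(fX,eY)$, and put
$$
N:=r\,\mathbb E\;Y_1Y_2^*\,\langle X_1X_2^*,\cdot\rangle .
$$
Expanding the trace and using independence gives
$$
\langle N,[U,V]\rangle=r\,\mathbb E\operatorname{tr}\big(Y_2Y_1^*UX_1X_2^*V^*\big)=\langle TcV,\ TcU\rangle/r . \tag{5}
$$
The map $N$ has three properties.

1. Since $R=\sum_w[A_w,A_w]$, (5) gives $\langle N,R\rangle=\sum_w|TcA_w|^2/r\ge\gamma/4$. This is the key use of complete positivity.
2. We have $\mathbb E|X_1X_2^*|^2=\operatorname{tr}\big((\mathbb E\,X_1^*X_1)^2\big)\le1/r$, and likewise for $Y$. So $|\langle N,E\rangle|\le\|E\|$ for every map $E$.
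3. By (2) and (5), $\|N\|_F=\|(Tc)^*Tc\|_F/r\le\theta\|M\|_F$.

With Definition 7 and (3), these imply
$$
|\langle N,\tilde R_0\rangle|\ge\gamma/4-\varepsilon_0-\theta\|M\|_FF_0\ge\gamma/8 .
$$
Some atom $[U,V]$ of $\tilde R_0$ thus has $|\langle TcV,TcU\rangle|\ge\gamma r/(8B_0)$. So one of the contractions $U'\in\{eUf,\ eVf\}$ has $|TU'|^2\ge\gamma r/(8B_0)$. We list both for every atom of $\tilde R_0$. ∎

### 4.4 Combining Atoms

We add atoms by Frank–Wolfe steps (Frank and Wolfe, 1956) on a spectral potential, as in matrix multiplicative weights (Arora and Kale, 2016). The potential keeps the witnesses spread out, in the manner of smooth boosting (Servedio, 2003). This provides the small Frobenius norm that (3) requires.

**Lemma 12** *Let $0<\varepsilon<1$, $\Lambda\ge1$ and $\|R-R'\|\le\varepsilon/100$. Suppose we hold an $(\varepsilon_0,F_0)$-sketch of weight $B_0$, with $F_0\le n$ and $\varepsilon_0\le c_0\varepsilon^2/\ell^2$ for a sufficiently small absolute constant $c_0$. Then we can compute a $(2\varepsilon,F_0/\Lambda)$-sketch of weight*
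$$
B\lesssim(B_0+\Lambda^2\varepsilon^{-4})\,\varepsilon^{-2}.
$$
*Its number of atoms is polynomial in $B\ell/\varepsilon$. The number of steps is polynomial in $B\ell/\varepsilon$, times one plus the number of atoms of the given sketch.*

**Proof** Put $F=F_0/\Lambda$ and $\beta=4\ell/\varepsilon$. Define
$$
\psi(x):=\beta^{-1}\ln\big(1+e^{\beta(x-\varepsilon)}\big),\qquad\varphi(x):=\int_{-\infty}^x\psi .
$$
Elementary calculus gives
$$
(x-\varepsilon)_+\le\psi\le(x-\varepsilon)_++1/\beta,\qquad0\le\psi'\le\min(1,\beta\psi),\qquad\psi^2/2\le\varphi\le(|x|+2)\psi . \tag{6}
$$
For a map $E$ let $\bar E$ be the self-adjoint operator $(Y,X)\mapsto(EX,E^*Y)$ on $\mathbb M_n\oplus\mathbb M_n$. Its eigenvalues are the singular values of $E$ and their negatives.

We maintain a combination $\tilde R$ of weight at most $B$, starting from zero. The value of $B$ is fixed below. With $E=R'-\tilde R$ we have $\|E\|\le B+2$. Put
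$$
\Pi:=\operatorname{Tr}\varphi(\bar E),\qquad m:=\operatorname{Tr}\psi(\bar E),\qquad u:=\|\psi(\bar E)\|_F .
$$

*Sampling.* The function $\psi$ is analytic and has no zeros in the strip $|\operatorname{Im}x|<\pi/\beta$. Chebyshev approximations of $\psi$ and $\sqrt\psi$ on $[-B-2,B+2]$ therefore converge geometrically, with ratio $1-\Omega(1/(\beta B))$ (Trefethen, 2013, Theorem 8.2).

Polynomials of degree polynomial in $\beta B\ell$ thus apply $\psi(\bar E)$ and $\psi(\bar E)^{1/2}$ with error $e^{-2\ell}$. We suppress this error, for which the inequalities below leave room. By Lemma 2 we can estimate $m$ and $u^2$ within ten percent.

*Stopping.* The estimate certifies that $u\le F$ or that $u\ge F/2$. In the first case we stop. Cutting the singular values of $E$ at $\varepsilon$ and using (6) shows that $\tilde R$ is a $(2\varepsilon,F)$-sketch.

*The witness.* Otherwise $m\ge u\ge F/2$. Let $M$ be the map of the pair $(Y,X)=\psi(\bar E)^{1/2}g/\sqrt m$, with $g$ standard Gaussian. It is an off-diagonal block of $\psi(\bar E)/m$. So for every map $D$,
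$$
2\operatorname{Re}\langle M,D\rangle=\operatorname{Tr}\big(\psi(\bar E)\bar D\big)/m,\qquad|\langle M,D\rangle|\le\|D\|/2,\qquad\|M\|_F\le u/m .
$$

For $x\ge3\varepsilon/4$, (6) gives $x\ge\psi(x)+\varepsilon/2$. For smaller $x$ we have $\psi(x)\le e^{-\ell}$. Summing $x\psi(x)$ over the $2n^2$ eigenvalues of $\bar E$ gives
$$
\operatorname{Tr}\big(\psi(\bar E)\bar E\big)\ge u^2+\varepsilon m/2-2n^2(B+4)e^{-\ell}\ge u^2+\varepsilon m/4 .
$$
That is,
$$
2\operatorname{Re}\langle M,R'-\tilde R\rangle\ge u^2/m+\varepsilon/4 . \tag{7}
$$

*A descent direction.* Normalizing by an estimate of $m$, we can sample a witness whose map is $M$ times a factor in $[1/2,1]$. Apply Lemma 11 to it with threshold $\varepsilon/64$, the corresponding $\gamma$, and $\theta=\gamma/(160\Lambda)$. We take $c_0$ small enough that $\varepsilon_0\le\gamma/16$.

Fix $B$ as twice the reciprocal of the correlation guaranteed by that lemma. This value does not depend on the iteration and satisfies the stated bound. Let $D$ be the atom returned, and put $\Delta=BD-\tilde R$. We claim that
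$$
2\operatorname{Re}\langle M,\Delta\rangle\ge\varepsilon/8 . \tag{8}
$$

Suppose first that $u^2\ge4m$ or $|\langle M,R'\rangle|\le\varepsilon/20$. Then (7) and $\|R'\|\le2$ give $-2\operatorname{Re}\langle M,\tilde R\rangle\ge3\varepsilon/20$. Since $\operatorname{Re}\langle M,D\rangle\ge0$, (8) follows.

In the remaining case $\|M\|_F\le4/u\le8/F$ and $|\langle M,R\rangle|\ge\varepsilon/25$. Then (3) holds, so $B\operatorname{Re}\langle M,D\rangle\ge1\ge\operatorname{Re}\langle M,R'\rangle$. Now (8) follows from (7).

*Progress.* Replace $\tilde R$ by $\tilde R+s\Delta=(1-s)\tilde R+sBD$, where $s=\varepsilon/(128\beta B^2)$. The weight stays at most $B$.

Let $\Pi(t)=\operatorname{Tr}\varphi(\bar E-t\bar\Delta)$. By (8), $\Pi'(0)\le-\varepsilon m/8$. In an eigenbasis of $\bar E-t\bar\Delta$ with eigenvalues $x_i$, the Daleckii–Krein formula (Bhatia, 1997, Section V.3) reads
$$
\Pi''(t)=\sum_{i,j}\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}\,|\bar\Delta_{ij}|^2 ,
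$$
where the quotient is $\psi'(x_i)$ if $x_i=x_j$. By (6) each quotient is at most $\beta(\psi(x_i)+\psi(x_j))$.

We have $\|\Delta\|\le2B$. For $t\le s$, Weyl's inequality and $\psi'\le\beta\psi$ give $\sum_i\psi(x_i)\le e^{2\beta Bs}m\le2m$. Hence $\Pi''(t)\le16\beta B^2m$, and
$$
\Pi(s)\le\Pi-\frac{s\varepsilon m}{16}\le\Big(1-\frac{s\varepsilon}{16(B+4)}\Big)\Pi .
$$
Initially $\Pi=O(n^2)$. Until we stop, $\Pi\ge u^2/2\ge F^2/8$. The number of iterations is therefore polynomial in $B\ell/\varepsilon$. ∎

**Theorem 13** *For every $\delta>0$ there is a constant $C$ with the following property. Let $R$ be a doubly substochastic CP map on $\mathbb M_n$, let $0<\varepsilon\le1/2$, and suppose the oracle has error at most $(\varepsilon/n)^C$. In $n^\delta\varepsilon^{-C}$ steps we can compute a combination $\tilde R$ of at most $n^\delta\varepsilon^{-C}$ atoms such that $\|R-\tilde R\|\le\varepsilon$ with probability at least $1-\varepsilon$.*

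**Proof** Let $J$ be an integer and $\Lambda=(2n/\varepsilon)^{1/J}$. Put $\varepsilon_J=\varepsilon/4$ and $\varepsilon_{j-1}=c_0\varepsilon_j^2/(2\ell^2)$. Starting from the zero map, $J$ applications of Lemma 12 give $(2\varepsilon_j,n\Lambda^{-j})$-sketches for $j=1,\dots,J$. The last is an $(\varepsilon/2,\varepsilon/2)$-sketch, so its error in operator norm is at most $\varepsilon$.

Every $1/\varepsilon_j$ is at most $(\ell/\varepsilon)^{O_J(1)}$. In the recursion for the weights, $\Lambda^2$ enters additively. All weights are therefore at most $\Lambda^2(\ell/\varepsilon)^{O_J(1)}$.

The numbers of atoms and steps are thus at most $\Lambda^{C_1}(\ell/\varepsilon)^{O_J(1)}$, where $C_1$ does not depend on $J$. Choose $J\ge2C_1/\delta$. Then take $\ell$ to be a sufficiently large multiple of $\log(n/\varepsilon)$, depending on $J$. The size convention of this section then holds, and a union bound gives the stated probability. ∎

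## 5. Learning Contractions

A CP contraction need not be doubly substochastic. For example, a star whose adjacency matrix is scaled to norm one has a vertex of large degree. We reduce to the previous case by grouping directions of similar weight, and then replicating the smaller side of each block.

**Theorem 14** *For every $\delta>0$ there is a constant $C$ with the following property. Let $R$ be a CP map on $\mathbb M_n$ with $\|R\|\le1$, let $0<\varepsilon\le1/2$, and suppose the oracle has error at most $(\varepsilon/n)^C$. With $n^\delta\varepsilon^{-C}$ oracle calls and $n^{\omega+\delta}\varepsilon^{-C}$ further operations, we can build a linear map $\tilde R$ such that $\|R-\tilde R\|\le\varepsilon$ with probability at least $1-\varepsilon$. Evaluating $\tilde R$ or its adjoint takes $n^{\omega+\delta}\varepsilon^{-C}$ operations and no oracle calls.*

**Proof** *Grouping.* The equations $P=I+\frac12R^*(Q)$ and $Q=I+\frac12R(P)$ are solved by a geometrically convergent series of p.s.d. terms. The solution satisfies $I\preceq P,Q\preceq3\sqrt n\,I$. Replace $P$ and $Q$ by Hermitian approximations within $1/10$, computed with the oracle. Then $R(P)\preceq3Q$ and $R^*(Q)\preceq3P$.

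Let $e_k$ and $f_k$ be the spectral projections of $P$ and $Q$ for the interval $[2^k,2^{k+1})$. Only $h=O(\log2n)$ indices occur. The blocks $A_w^{lk}=f_lA_we_k$ satisfy
$$
\sum_wA_w^{lk}(A_w^{lk})^*=f_lR(e_k)f_l\preceq6\cdot2^{l-k}I,\qquad\sum_w(A_w^{lk})^*A_w^{lk}\preceq6\cdot2^{k-l}I .
$$
Now $R$ is the sum of the $h^4$ maps $\sum_w[A_w^{lk},A_w^{l'k'}]$. We approximate each within $\varepsilon'=\varepsilon/h^4$.

Put $\sigma=|(l-k)-(l'-k')|$. By Lemma 1 the map in question has norm at most $6\cdot2^{-\sigma/2}$, and we drop it if this is at most $\varepsilon'$.

Otherwise consider the CP map $\Psi$ on $\mathbb M_{2n}$ with Kraus matrices $A_w^{lk}\oplus A_w^{l'k'}$. It contains our map as a block, and four oracle calls evaluate it. The bounds above on $\|\Psi(I)\|$ and $\|\Psi^*(I)\|$ have product $36\cdot2^\sigma\le(36/\varepsilon')^2$.

Divide $\Psi$ by the square root of this product, and pass to the adjoint if necessary. It then suffices to approximate, within $\varepsilon'^2/36$, a CP map satisfying
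$$
\Psi(I)\preceq aI,\qquad\Psi^*(I)\preceq a^{-1}I,\qquad a\ge1 .
$$

*Replication.* Put $\xi=\varepsilon'^2/180$. Compute $\Psi(I)$ within $\xi^2/2$, and let $f$ project onto the eigenvectors of the result with eigenvalue at least $\xi^2a$. Since $\operatorname{tr}\Psi(I)=\operatorname{tr}\Psi^*(I)\le2n/a$, we have
$$
\operatorname{rank}f\le\frac{4n}{\xi^2a^2},\qquad(I-f)\Psi(I)(I-f)\preceq2\xi^2aI .
$$
Write $\Psi-[f,f]\Psi=[I-f,I]\Psi+[f,I-f]\Psi$. By Lemma 1 its norm is at most $2\sqrt2\,\xi$.

Let $b=\lfloor a^2\rfloor$ and define
$$
\Psi_1(X):=a^{-1}\big(f\Psi(X)f\big)\otimes I_b ,
$$
with values in the matrices on $\operatorname{range}(f)\otimes\mathbb C^b$. This map is CP, with $\Psi_1(I)\preceq I$ and $\Psi_1^*(I)=(b/a)\Psi^*(f)\preceq I$. After padding with zeros, it is a doubly substochastic map on matrices of order $\lceil4n/\xi^2\rceil$. Theorem 13 approximates it within $\xi$.

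We recover $[f,f]\Psi$ from $\Psi_1$ by taking the partial trace over $\mathbb C^b$ and multiplying by $a/b$. This operation has norm $a/\sqrt b\le\sqrt2$. The total error is at most $5\xi=\varepsilon'^2/36$.

Since $1/\xi$ is polynomial in $\log(2n)/\varepsilon$, the cost bounds follow from Theorem 13 with $\delta/2$. The failure probability is at most $h^4\xi\le\varepsilon$. ∎

## 6. Efficient Computation

For $s\ge0$ write
$$
L_s:=(1+s)I-\Phi,\qquad\Gamma_s:=L_s^{-1}=\sum_{k\ge0}(1+s)^{-k-1}\Phi^k .
$$
The resolvent $\Gamma_s$ is CP whenever the series converges. For $s'<s$ we use the identities
$$
\Gamma_{s'}=\Gamma_s\big(I+(s-s')\Gamma_{s'}\big)=\sum_{k\ge0}(s-s')^k\,\Gamma_s^{k+1}. \tag{9}
$$

The *residual* of an approximate inverse $Z$ of $L_s$ is $E=I-L_sZ$. The map $Z\sum_{i<t}E^i$ has residual $E^t$, and we refer to this as *refinement*. Every routine below is linear, and its adjoint can be evaluated at the same cost.

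### 6.1 Contractions

**Lemma 15** *Let $\Phi$ be a CP contraction on $\mathbb M_n$, let $0<\sigma\le1$ and $K\ge2$, and put $J=\lceil\log_K(1/\sigma)\rceil$. With probability at least $1-J/K^2$ we can build an approximate inverse of $L_\sigma$ whose residual has norm at most $1/2$. Building it and evaluating it each take at most $2^JK^{C}n^\delta(\tau+n^\omega)$ operations, where $C$ depends only on $\delta>0$.*

**Proof** Put $\eta=1/(36K^2)$ and $s_j=\max(\sigma,K^{-j})$. We build approximate inverses $Z_j$ of $L_{s_j}$ with residual of norm at most $\eta$. For $Z_0$ take $O(\log K)$ terms of the series for $\Gamma_1$.

Given $Z_j$ with residual $E$, write $s=s_j$, $s'=s_{j+1}$ and $k=s/s'\le K$. The map $R=s'\Gamma_{s'}$ is a CP contraction. By (9),
$$
R=\frac1k\sum_{i\ge0}\Big(1-\frac1k\Big)^i(s\Gamma_s)^{i+1},\qquad\|s\Gamma_s\|\le1 .
$$
Truncate this series and replace $\Gamma_s$ by a refinement of $Z_j$. This gives an oracle with the accuracy required by Theorem 14 at tolerance $\eta$. Each call uses $O(K\log^2(nK))$ evaluations of $Z_j$ and $\Phi$. We obtain $\tilde R$ with $\|R-\tilde R\|\le\eta$.

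Put $Z':=Z_j\big(I+(k-1)\tilde R\big)$. From $Z_j=\Gamma_s(I-E)$ and the first identity in (9),
$$
L_{s'}Z'-I=L_{s'}\Gamma_s\Big((k-1)(\tilde R-R)-E\big(I+(k-1)\tilde R\big)\Big).
$$
The factor $L_{s'}\Gamma_s=I-(s-s')\Gamma_s$ has norm at most two. The residual of $Z'$ therefore has norm at most $6K\eta$.

The Newton step $Z_{j+1}:=Z'(2I-L_{s'}Z')$ squares the residual. Its norm becomes at most $36K^2\eta^2=\eta$.

One evaluation of $Z_{j+1}$ uses two evaluations of $Z_j$, two of $\tilde R$ and one of $\Phi$. So the cost doubles at each level, while the shift falls by a factor $K$. The factor $K$ in the cost of the oracle does not compound, because $\tilde R$ never calls the oracle once it is built. Summing over the $J$ levels, with Theorem 14 applied for $\delta/2$, gives the claim. ∎

### 6.2 Balancing

A stable map becomes a contraction after a change of basis. The change is the balancing transformation of systems theory (Moore, 1981). For an invertible matrix $S$ put $\Phi_S:=[S,S]^{-1}\Phi\,[S,S]$, which is again CP.

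**Lemma 16** *Let $\Phi$ be CP, and let $P,Q\succ0$ satisfy $\Phi(P)\preceq cP$ and $\Phi^*(Q)\preceq cQ$. Then $\|\Phi_S\|\le c$ for $S=P^{1/2}(P^{1/2}QP^{1/2})^{-1/4}$.*

**Proof** We have $S^{-1}PS^{-*}=S^*QS=:\Sigma$. Hence $\Phi_S(\Sigma)\preceq c\Sigma$ and $\Phi_S^*(\Sigma)\preceq c\Sigma$. By Lemma 1(b) the self-adjoint CP map $\Phi_S^*\Phi_S$ has spectral radius at most $c^2$. ∎

Suitable $P$ and $Q$ are themselves solutions of equations of the kind we want to solve. Following Cohen et al. (2016) and Ahmadinejad et al. (2019), we break this circle by lowering the shift gradually.

**Proof of Theorem 3** Put $\chi=\sqrt n\,\kappa$. The matrices $P_s=\Gamma_s(I)$ and $Q_s=\Gamma_s^*(I)$ satisfy
$$
(1+s)^{-1}I\preceq P_s,Q_s\preceq\chi I,\qquad\Phi(P_s)=(1+s)P_s-I,\qquad\Phi^*(Q_s)=(1+s)Q_s-I . \tag{10}
$$
Apply Lemma 16 to $P_0$ and $Q_0$. It shows that $\Phi$ is similar to a map of norm at most $1-1/\chi$, through a transformation with condition number $\chi^{O(1)}$. We do not know this transformation, but its existence implies
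$$
\|\Gamma_s^k\|\le\chi^{O(1)}(s+1/\chi)^{-k}\qquad(s\ge0,\ k\ge1). \tag{11}
$$

The algorithm proceeds in stages $s=\chi,\chi/2,\chi/4,\dots$. At stage $s$ it holds a matrix $S$ with condition number $\chi^{O(1)}$ and $\|\Phi_S\|\le1+s$. At first $S=I$ will do, since $\|\Phi\|\le\chi$ by Lemma 1 and (10).

Apply Lemma 15 to the contraction $\Phi_S/(1+s)$ with $\sigma=s/(1+s)$. After undoing the change of basis, refinement applies $\Gamma_{2s}$ and its adjoint with any error $\zeta\le1/2$, using $O(\log(\chi/\zeta))$ evaluations.

Suppose $s>1/\chi$. Expand $\Gamma_{s/2}$ in powers of $\Gamma_{2s}$ by (9). By (11) the $k$th term has norm at most $\chi^{O(1)}(3/4)^k$. Thus $O(\log\chi)$ terms, evaluated with $\zeta=\chi^{-O(\log\chi)}$, give $P_{s/2}$ and $Q_{s/2}$ to any prescribed inverse polynomial accuracy.

By (10), sufficiently accurate Hermitian approximations $P,Q$ are positive definite, have condition numbers $\chi^{O(1)}$, and satisfy
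$$
\Phi(P)\preceq(1+s/2)P-I/2,\qquad\Phi^*(Q)\preceq(1+s/2)Q-I/2 .
$$
Lemma 16 now supplies the matrix $S$ for stage $s/2$. The terms $I/2$ leave room for an inverse polynomial error in computing it.

At the first stage with $s\le1/\chi$, expand $\Gamma_0$ in powers of $\Gamma_{2s}$ instead. By (11) the $k$th term has norm at most $\chi^{O(1)}(2/3)^k$. The same truncation gives a linear map $Z$ with $\|I-L_0Z\|\le1/2$.

There are $O(\log\chi)$ stages, and $\sigma\ge1/(4\chi)$ in all of them. Choose $K=2^{C_2\sqrt{\log\chi}}$ with a sufficiently large constant $C_2$. Then $J=O(\sqrt{\log\chi})$ and the total failure probability is at most $1/3$. The cost is
$$
(\tau+n^\omega)\,n^\delta\,2^{O_\delta(\sqrt{\log\chi})}.
$$
Since $2^{O(\sqrt{\log n})}=O(n^\delta)$, replacing $\delta$ by $\delta/2$ gives the stated bound.

Finally, $\lceil\log(\kappa/\varepsilon)\rceil$ refinement steps reduce the residual to $\varepsilon/\kappa$, and hence the error to $\varepsilon|C|$. The factor $\log\kappa$ is absorbed by increasing $C_\delta$. ∎

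## 7. Discussion and Outlook

The cubic algorithms for unlabeled graphs rest on triangularizing a single matrix, and several label matrices cannot in general be triangularized together. We have shown that in the stable range this matters little for the asymptotic cost. Stability is what one already assumes in order to define the diagonal of the kernel matrix. Within that range, labels cost a factor $d\,n^\delta$, and long walks cost a factor that is subpolynomial in the conditioning.

Our result is asymptotic. The constant $C_\delta$ that our proof gives is exponential in $1/\delta$, and we have not implemented the algorithm. Its outer structure is simple, however. It would be interesting to test the recursion of Lemma 15 with a practical Kronecker fitting method in place of Theorem 14.

Three questions remain open. First, can the factors $n^\delta$ and $2^{O(\sqrt{\log\kappa})}$ be made polylogarithmic? Second, do the bounds hold for floating-point arithmetic with few bits per number? Third, for sparse labeled graphs, can the scalar $k(G,G')$ be computed near the radius of convergence without dense matrix products?
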